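# Minimax Relative Regret of Confidence Intervals under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence sets for a linear functional of a parameter known to lie in a convex set, from linear observations with Gaussian noise of known level $\varepsilon$. At each parameter value there is a smallest expected length that a valid set can have. The *minimax relative regret* $\rho$ is the best factor within which a single procedure can match that length at all parameter values. With $d$ observations, the worst case of $\rho$ over convex constraints has exact order $\sqrt d$. For the value of a convex function of $k$ variables at an interior point, observed in white noise, $\rho$ is finite and lies between two exponentials in $k$, for every bounded convex domain and every noise level. For the value of a monotone function of $k\ge2$ variables at the center of a cube, $\rho$ is infinite. If the monotone function takes values in $[-1,1]$, then $\rho$ grows like $(\log 1/\varepsilon)^{(k-1)/2}$, up to a power of $\log\log 1/\varepsilon$.

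## 1 Introduction

A constraint on a parameter can shorten a confidence interval greatly at some parameter values and hardly at all at others. Pratt (1961) showed how to find the valid confidence set of smallest expected size at one value $\theta$ chosen in advance. Call that size $\ell(\theta)$, the *oracle length*. This paper asks how close one procedure, which does not know $\theta$, can come to $\ell(\theta)$ at every $\theta$.

Evans et al. (2005) minimized the maximum expected size. Schafer and Stark (2007) (hereafter, SS) observed that this criterion can neglect most of the parameter space, and they also minimized the maximum excess over $\ell(\theta)$. In addition, SS allow the measure of size to depend on the truth. We combine these two ideas by measuring length in units of $\ell(\theta)$. The resulting minimax risk is the minimax relative regret $\rho$. SS approximate the values of such games numerically. We determine the order of $\rho$ for linear functionals in Gaussian models with convex constraints.

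For these models the worst-case length is well understood: Donoho (1994) showed that fixed-length affine intervals are nearly minimax. Cai and Low (2004) developed a theory of adaptation to finite or nested collections of convex subclasses, and Armstrong and Kolesár (2018) computed $\ell(\theta)$ exactly. The closest work is that of Cai, Low and Xia (2013) (hereafter, CLX). They proved that for monotone functions and for convex functions of *one* variable, a single interval for the value at a point comes within a constant factor of the oracle at every function. In several variables there are asymptotically valid intervals for monotone functions (Deng et al., 2021), and bands that adapt to smoothness classes (Datta et al., 2024, extending Dümbgen, 2003). We know of no earlier function-by-function result of the CLX type for these multivariate classes.

We prove three main results.

1. With $d$ observations, $\rho$ is at most of order $\sqrt d$, and for some polyhedral cones it is that large. The upper bound is attained by *strict bounds* (Stark, 1992), the range of the functional over the feasible part of a chi-square ball. That interval is often conservative, and much effort has gone into recalibrating it (see Batlle et al., 2023). No procedure improves the order of its worst-case relative regret.
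2. For convex functions in white noise, the conclusion of CLX holds in every dimension $k$. We give a formula for the oracle length, up to factors depending only on $k$, and an interval that attains it to within such factors. The best factor grows exponentially in $k$.
3. For monotone functions in white noise, the conclusion of CLX fails in every dimension $k\ge2$. For bounded functions we find the exact power of $\log 1/\varepsilon$ that is lost.

The plan of the paper is as follows. Section 2 gives notation and two basic lemmas. Section 3 treats general convex constraints. Section 4 describes a way to choose an interval from the data, and Section 5 applies it to convex regression. Section 6 treats monotone regression. Section 7 concludes, and Section 8 contains the technical proofs.

## 2 Preliminaries

Let $\Theta$ be a convex subset of a real vector space. Let $L$ be a linear functional on that space, and let $A$ be a linear map from it into a separable Hilbert space $\mathcal H$. We abbreviate $\|\theta\|\equiv\|A\theta\|$ and $\langle a,\theta\rangle\equiv\langle a,A\theta\rangle$. We observe

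$$Y(a)=\langle a,\theta\rangle+\varepsilon W(a),\qquad a\in\mathcal H,$$

where $W$ is a centered Gaussian process with $\mathbb E\,W(a)W(b)=\langle a,b\rangle$, and $\varepsilon>0$ is known. If $\mathcal H=\mathbb R^d$, this is the linear model $Y=A\theta+\varepsilon Z$. If $\mathcal H$ is an $L^2$ space, it is the white noise model.

Fix $\alpha\in(0,1/2)$ and put $z\equiv\Phi^{-1}(1-\alpha/2)$. Let $\mathcal D_\alpha$ be the class of jointly measurable, possibly randomized sets $I\subset\mathbb R$ such that $\mathbb P_\theta[L\theta\in I]\ge1-\alpha$ for all $\theta\in\Theta$. Write $|\cdot|$ for the Lebesgue measure of a set, and define

$$\mathbf R(\theta,I)\equiv\mathbb E_\theta|I|=\int\mathbb P_\theta[t\in I]\,dt,\qquad \ell(\theta)\equiv\inf_{I\in\mathcal D_\alpha}\mathbf R(\theta,I).$$

The minimax relative regret is

$$\rho\equiv\inf\{r>0:\ \text{some } I\in\mathcal D_\alpha\text{ has }\mathbf R(\theta,I)\le r\,\ell(\theta)\text{ for all }\theta\in\Theta\}.$$

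Clearly $\rho\ge1$ if $0<\ell(\theta)<\infty$ for some $\theta$. If $\Theta$ is a cone, rescaling shows that $\rho$ does not depend on $\varepsilon$. Our lower bounds apply to all sets in $\mathcal D_\alpha$, and our upper bounds are attained by intervals.

The letters $c$ and $C$ denote positive constants that depend only on their subscripts and may change from line to line.

### 2.1 The Oracle Length

Define the local moduli

$$\omega_\pm(\theta)\equiv\sup\{\pm(L\eta-L\theta):\eta\in\Theta,\ \|\eta-\theta\|\le\varepsilon\},\qquad \omega\equiv\omega_++\omega_-.$$

Moving along the segment from $\theta$ to $\eta$ shows that for all $\eta\in\Theta$,

$$\pm(L\eta-L\theta)\le\omega_\pm(\theta)\max\{1,\|\eta-\theta\|/\varepsilon\}.\tag{1}$$

The next lemma is known in essence (CLX; Armstrong and Kolesár, 2018).

**Lemma 1.** *For every $\theta\in\Theta$, $\ \omega(\theta)/7\le\ell(\theta)\le(2+z)\,\omega(\theta)$.*

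*Proof.* See Section 8.1. □

### 2.2 Unfavorable Alternatives

For a prior $\pi$, let $\mathbb P_\pi$ be the corresponding mixture, and let TV denote total variation distance. We will use the bound

$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_\eta)\le0.4\,\|\theta-\eta\|/\varepsilon.\tag{2}$$

**Lemma 2.** *Let $\pi$ be a prior under which $\omega(\theta)\le w$ almost surely. Suppose that for each $t\in[0,\delta]$ there is a prior $\pi_t$ on $\{\theta\in\Theta:L\theta=t\}$ with $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi_t})\le1/4$. Then $\rho\ge\delta/[4(2+z)w]$.*

*Proof.* If $I\in\mathcal D_\alpha$, then $\mathbb P_{\pi_t}[t\in I]\ge1/2$, so $\mathbb P_\pi[t\in I]\ge1/4$. Integrating over $t$ gives $\int\mathbf R(\theta,I)\,\pi(d\theta)\ge\delta/4$. Now apply Lemma 1. □

## 3 General Convex Constraints

Let $\mathcal H=\mathbb R^d$, and let $q^2$ be the $1-\alpha$ quantile of the $\chi^2_d$ distribution. The strict bounds interval $I_{\rm SB}$ is the smallest closed interval containing

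$$\{L\eta:\ \eta\in\Theta,\ \|Y-A\eta\|<\varepsilon q\}.$$

**Theorem 1.** *(a) For every convex $\Theta$ and every $A$, $L$ and $\varepsilon$, the interval $I_{\rm SB}$ is in $\mathcal D_\alpha$, and $\mathbf R(\theta,I_{\rm SB})\le C_\alpha\sqrt d\;\ell(\theta)$ for all $\theta\in\Theta$.*

*(b) For every $d$ there is a polyhedral cone $\Theta\subset\mathbb R^d$ for which $\rho\ge c_\alpha\sqrt d$, with $A$ the identity and $L$ the last coordinate.*

*Proof.* See Section 8.2. □

The cone in (b) has exponentially many generators, but almost the same loss occurs in a simple physical problem. Suppose a common signal $s$ is measured in $d$ channels, each with an unknown background:

$$Y_i=s+b_i+\varepsilon Z_i,\qquad s\ge0,\quad b_1,\dots,b_d\ge0.\tag{3}$$

**Proposition 1.** *For the functional $s$ in model (3) with $d\ge2$, $\ \rho\ge c_\alpha\sqrt d/(\log d)^{3/2}$.*

*Proof.* See Section 8.3. □

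Proposition 1 rests on moment matching (Lepski et al., 1999). Juditsky and Nemirovski (2002) and Blanchard et al. (2018) used that technique to show that positivity is hard to test. To avoid the logarithmic factor in Theorem 1 we use a random code instead, as in the soft covering argument of Wyner (1975).

## 4 Choosing an Interval from the Data

A *bracket* is a pair $a^-,a^+\in\mathcal H$ such that

$$\langle a^-,\theta\rangle\le L\theta\le\langle a^+,\theta\rangle\qquad\text{for all }\theta\in\Theta.$$

Take a countable family of brackets $(a_j^-,a_j^+)$, together with positive numbers

$$s_j\ge\sqrt2\,\varepsilon\max\{\|a_j^-\|,\ \|a_j^+\|,\ \|a_j^+-a_j^-\|\}.$$

Assume that only finitely many $s_j$ lie below any given bound. Put

$$\Delta_j(\theta)\equiv\langle a_j^+-a_j^-,\theta\rangle,\qquad V_j(\theta)\equiv\Delta_j(\theta)+s_j.$$

The $j$th bracket yields an interval whose expected length is at most a constant times $V_j(\theta)$. We choose $j$ by estimating that length.

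**The Selection Algorithm:**

1. Generate an independent copy $W'$ of $W$. Form $Y'=Y+\varepsilon W'$ and $Y''=Y-\varepsilon W'$. These are independent, and each has noise level $\sqrt2\,\varepsilon$.
2. Let $\hat\jmath$ be the first index that minimizes $\widehat V_j\equiv|Y'(a_j^+-a_j^-)|+s_j$.
3. Report $\widehat I\equiv[\,Y''(a^-_{\hat\jmath})-zs_{\hat\jmath},\ \ Y''(a^+_{\hat\jmath})+zs_{\hat\jmath}\,]$.

**Theorem 2.** *The interval $\widehat I$ is in $\mathcal D_\alpha$. Suppose $\theta\in\Theta$, $T\ge\min_jV_j(\theta)$ and $Q\ge1$ satisfy*

$$\#\{j:V_j(\theta)\le\lambda T\}\le e^{Q\lambda}\qquad\text{for all }\lambda\ge1.\tag{4}$$

*Then $\mathbf R(\theta,\widehat I)\le C_\alpha QT$.*

*Proof.* See Section 8.4. □

The algorithm uses neither $T$ nor $Q$. Its cost depends only on the number of brackets that are competitive at the true parameter, however large the whole family is.

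## 5 Convex Regression in Several Variables

Let $\Omega\subset\mathbb R^k$ be a bounded open convex set containing $0$, and let $\mathcal H=L^2(\Omega)$. Let $\Theta$ be the cone of square-integrable convex functions on $\Omega$, with $Af=f$ and $Lf=f(0)$.

### 5.1 A Formula for the Oracle Length

A *body* means a compact convex set with nonempty interior that is symmetric about $0$. Let $D$ be the closure of $\Omega\cap(-\Omega)$. For $f\in\Theta$ and $t>0$, define

$$\psi(x)\equiv\frac{f(x)+f(-x)}2-f(0),\qquad M_t\equiv\text{closure of }\{x\in\Omega\cap(-\Omega):\psi(x)\le t\}.$$

The function $\psi$ is even, convex and nonnegative, with $\psi(0)=0$. So $M_t$ is a body, and

$$M_t\subset M_{\lambda t}\subset\lambda M_t\qquad(\lambda\ge1).\tag{5}$$

Hence $t^2|M_t|$ increases continuously and strictly from $0$ to $\infty$. Let $\tau=\tau(f)$ be the solution of

$$\tau^2|M_\tau|=\varepsilon^2.\tag{6}$$

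### 5.2 The Interval

For a body $E\subset D$, put $\kappa=k/(k+1)$ and

$$a_E^+\equiv\frac{\mathbf 1_{\kappa E}}{|\kappa E|},\qquad a_E^-\equiv(k+1)\,a_E^+-k\,\frac{\mathbf 1_E}{|E|},\qquad s_E\equiv\frac{8k\varepsilon}{\sqrt{|E|}}.\tag{7}$$

This pair is a bracket. The upper inequality is Jensen's, and the lower one follows by averaging $(k+1)f(\kappa x)-kf(x)\le f(0)$ over $E$. Since $|\kappa E|\ge|E|/e$, each of $a_E^+$, $a_E^-$ and $a_E^+-a_E^-$ has norm at most $5k/\sqrt{|E|}$. So $s_E$ is large enough for Section 4.

Call two bodies $E$ and $F$ *$\lambda$-close* if $E\subset\lambda F$ and $F\subset\lambda E$. Fix a maximal family $\mathcal E$ of bodies contained in $D$, no two of which are 3-close. Let $\widehat I$ be the output of the selection algorithm for the brackets (7) with $E\in\mathcal E$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every $k\ge1$, every $\Omega$ as above and every $\varepsilon>0$. The interval $\widehat I$ is well defined and belongs to $\mathcal D_\alpha$, and for every $f\in\Theta$,*

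$$e^{-Ck}\,\tau(f)\le\ell(f)\le\mathbf R(f,\widehat I)\le C_\alpha e^{Ck}\,\tau(f).\tag{8}$$

*Moreover,*

$$c_\alpha e^{ck}\le\rho\le C_\alpha e^{2Ck}.\tag{9}$$

*Proof.* See Section 8.5. □

For example, suppose $f(x)=\sum_i|v_i\cdot x|^{p_i}$, where the $v_i$ form a basis and $p_i\ge1$. As $\varepsilon\to0$, the expected length of $\widehat I$ has order $\varepsilon^{2/(2+\sum_i1/p_i)}$. The interval uses no knowledge of the directions or the exponents, loses no logarithmic factor, and is valid for all convex functions.

## 6 Monotone Regression in Several Variables

Let $\mathcal H=L^2([-1,1]^k)$ and $Lf=f(0)$, and let $Af$ be the element of $\mathcal H$ that $f$ represents. Call $f$ *monotone* if it is nondecreasing in each coordinate.

**Theorem 4.** *Let $k\ge2$.*

*(a) If $\Theta$ is the set of all monotone real functions on $[-1,1]^k$, then $\rho=\infty$ for every $\varepsilon>0$.*

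*(b) If $\Theta$ is the set of monotone functions with values in $[-1,1]$, then for all $\varepsilon$ below a threshold depending on $k$,*

$$c_{\alpha,k}\,\frac{(\log1/\varepsilon)^{(k-1)/2}}{(\log\log1/\varepsilon)^{(k+2)/2}}\ \le\ \rho\ \le\ C_{\alpha,k}\,(\log1/\varepsilon)^{(k-1)/2}.$$

*Proof.* See Section 8.6. □

The contrast with Theorem 3 comes from (5). A convex function grows at least linearly outside the region over which the oracle would average, so the data reveal the shape of that region. A monotone function can be nearly flat outside it. The region can then be any union of many nearly disjoint boxes, and the data do not reveal which.

## 7 Conclusion

Convexity of the parameter space does not by itself make the oracle length attainable. With $d$ Gaussian observations the loss can be of order $\sqrt d$, and never more. The two shape constraints treated by CLX, which behave alike on the line, separate in dimension two: the oracle remains attainable up to a constant for convex functions, but not for monotone functions.

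The results assume Gaussian noise of known level, and Theorems 3 and 4 concern the white noise model. We make no claim that the interval of Section 5 can be computed efficiently. The exact $\log\log$ factor in Theorem 4 remains open.

## 8 Supplemental Material: Proofs

### 8.1 Proof of Lemma 1

Let $I\in\mathcal D_\alpha$ and $t\in(L\theta-\omega_-,L\theta+\omega_+)$. By convexity, some $\eta\in\Theta$ has $L\eta=t$ and $\|\eta-\theta\|\le\varepsilon$. Since $\mathbb P_\eta[t\in I]\ge1/2$, the Neyman–Pearson Lemma gives $\mathbb P_\theta[t\in I]\ge\Phi(-1)>1/7$. Integrating over $t$ proves the lower bound.

For the upper bound, assume $\omega<\infty$. By (1), the convex set $\{(A(\eta-\theta),L(\eta-\theta)):\eta\in\Theta\}$ does not meet the open convex set

$$\{(h,s)\in\mathcal H\times\mathbb R:\ s>\omega_+(1+\|h\|/\varepsilon)\}.$$

The latter projects onto all of $\mathcal H$, so a separating hyperplane has the form $s=\langle a,h\rangle+b$, with $b\le\omega_+$ and $\varepsilon\|a\|\le\omega_+$. Thus $L\eta\le L\theta+\langle a,\eta-\theta\rangle+\omega_+$ for all $\eta\in\Theta$. It follows that

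$$U\equiv L\theta+Y(a)-\langle a,\theta\rangle+(1+z)\,\omega_+$$

is a $1-\alpha/2$ upper confidence limit, and $\mathbb E_\theta(U-L\theta)_+\le(2+z)\omega_+$. The same argument for $-L$ gives a lower limit. □

### 8.2 Proof of Theorem 1

(a) Coverage is immediate. Any $\eta$ in the definition of $I_{\rm SB}$ has $\|\eta-\theta\|\le\varepsilon(q+\|Z\|)$. By (1),

$$\mathbf R(\theta,I_{\rm SB})\le(1+q+\sqrt d)\,\omega(\theta).$$

Markov's inequality gives $q^2\le d/\alpha$, and Lemma 1 finishes the proof.

(b) We may take $\varepsilon=1$. We may also take $d$ large, since the orthant has $\rho\ge1$. Let $n=d-2$, $a^2=1/24$ and $r=a\sqrt n$. Every point of the cube $\mathcal V=\{-a,a\}^n$ has norm $r$.

Draw $v_1,\dots,v_N$ independently and uniformly from $\mathcal V$, where $N=\lceil e^{3n/32}\rceil$. Let $p_v$ be the normal density with mean $v$ and identity covariance. Let $\bar p$ be its average over $\mathcal V$, and let $\hat p=N^{-1}\sum_ip_{v_i}$. Since $\bar p(x)=p_0(x)e^{-r^2/2}\prod_i\cosh(ax_i)\ge p_0(x)e^{-r^2/2}$,

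$$\mathbb E\int\frac{(\hat p-\bar p)^2}{\bar p}\le\frac1N\,\mathbb E\int\frac{p_{v_1}^2}{\bar p}\le\frac{e^{3r^2/2}}N=\frac{e^{n/16}}N\to0.$$

So $\mathbb E\,\mathrm{TV}(\hat p,\bar p)\to0$. Call $v\in\mathcal V$ *good* if $v\cdot v_i\le r^2/2$ for all $i$. By Hoeffding's inequality, the expected fraction of points that are not good is at most $Ne^{-n/8}\to0$. For large $n$ we can therefore fix $v_1,\dots,v_N$ so that this fraction plus $\mathrm{TV}(\hat p,\bar p)$ is at most $1/10$.

Let $\Theta\subset\mathbb R^{n+2}$ be the cone generated by the points $(v,r,0)$, $v\in\mathcal V$, and $(v_i,r,1)$, $i\le N$. If $v$ is good, then every $(u,w,s)\in\Theta$ satisfies

$$0\le s\le\frac2r\Big(w-\frac{u\cdot v}r\Big),$$

as one checks on the generators. The linear form on the right vanishes at $\theta=(v,r,0)$ and has norm $2\sqrt2/r$. Hence $\omega(\theta)\le2\sqrt2/r$.

Let $\pi$ be uniform on the points $(v,r,0)$ with $v$ good. For $t\in[0,1/4]$, let $\pi_t$ be the law of $(v_i,r,t)\in\Theta$ with $i$ uniform. By (2),

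$$\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi_t})\le1/10+0.4\,t<1/4.$$

Lemma 2 gives $\rho\ge c_\alpha r$. □

### 8.3 Proof of Proposition 1

**Lemma 3.** *For all large $m$ there are numbers $c(\log m)^{-3/2}\le\delta\le\beta\le C\sqrt{\log m}$ and finitely supported distributions $G_0,G_1$ on $[0,\beta]^m$ with the following properties.*

1. *Under $G_0$, every coordinate is at least $\delta$.*
2. *Under $G_1$, at least $m/2$ coordinates are zero.*
3. *If $Z$ is standard normal and independent of $b$, the laws of $b+Z$ under $b\sim G_0$ and under $b\sim G_1$ are within $1/10$ in total variation.*

*Proof.* Let $n=\lceil\log_2(10m)\rceil$ and $\gamma=(2n+1)^{-2}$. Let $P(x)=T_n\big((1+\gamma-2x)/(1-\gamma)\big)$, where $T_n$ is the Chebyshev polynomial. There are points $\gamma=x_0<\dots<x_n=1$ with $P(x_j)=(-1)^j$.

Lagrange interpolation gives $p(0)=\sum_jw_j\,p(x_j)$ for all polynomials $p$ of degree at most $n$. Here $w_j=\prod_{i\ne j}x_i/(x_i-x_j)$ has sign $(-1)^j$. Hence $\sum_jw_j=1$, and

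$$\sum_j|w_j|=P(0)=\cosh\big(n\log(1+1/n)\big)<2.$$

Let $\mu_0$ put mass $\max(w_j,0)$ at $x_j$. Let $\mu_1$ put mass $\max(-w_j,0)$ at $x_j$ and mass $1$ at $0$. The two measures have the same total mass, which is less than $3/2$. Normalize them. Their first $n$ moments agree, and $\mu_1\{0\}>2/3$.

Put $\beta^2=n/(4e)$ and $\delta=\beta\gamma$. Let $g_i$ be the density of $\beta X+Z_1$ when $X\sim\mu_i$, and let $\phi$ be the standard normal density. Expanding in Hermite polynomials,

$$\int\frac{(g_1-g_0)^2}{\phi}\le\sum_{j>n}\frac{\beta^{2j}}{j!}\le\sum_{j>n}\Big(\frac{e\beta^2}j\Big)^j\le4^{-n}.$$

So the $m$-fold products of $g_0$ and $g_1$ are within $m2^{-n-1}\le1/20$ in total variation.

Let $G_0$ be the law of $m$ independent copies of $\beta X$ with $X\sim\mu_0$. Define $G_1$ likewise from $\mu_1$, but conditioned on having at least $m/2$ zeros. For large $m$, the conditioning adds at most $1/20$ to the total variation distance. □

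To prove Proposition 1, take $\varepsilon=1$ and $m=d$ large. Let $\pi$ set $s=0$ and draw $b\sim G_1$. At such a point $\omega_-=0$. Also $\omega_+\le\sqrt{2/d}$, because any parameter with signal $s'$ has mean at least $s'$ in each of the $d/2$ or more channels where $b_i=0$.

For $t\in[0,\delta]$, let $\pi_t$ have signal $t$ and backgrounds $b_i-t$, with $b\sim G_0$. Lemma 2 gives $\rho\ge c_\alpha\delta\sqrt d$. For bounded $d$, use $\rho\ge1$. □

### 8.4 Proof of Theorem 2

The minimum in step 2 exists, because $\widehat V_j\ge s_j$ and only finitely many $s_j$ lie below any bound. Conditioning on $Y'$ shows that $\widehat I\in\mathcal D_\alpha$, and that

$$\mathbf R(\theta,\widehat I)\le(1+2z)\,\mathbb E_\theta V_{\hat\jmath}.$$

Write $Y'(a_j^+-a_j^-)=\Delta_j+s_j\xi_j$. Each $\xi_j$ is centered normal with variance at most one. For every $j$,

$$V_j\le\widehat V_j\,(1+|\xi_j|),\qquad\widehat V_j\le V_j\,(1+|\xi_j|).$$

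Choose $j_*$ with $V_{j_*}\le T$, and put

$$\zeta=1+|\xi_{j_*}|,\qquad\lambda_j=\max\{1,V_j/T\},\qquad\Xi=\sup_j|\xi_j|/\sqrt{\lambda_j}.$$

Since $\widehat V_{\hat\jmath}\le\widehat V_{j_*}\le T\zeta$,

$$\lambda_{\hat\jmath}\le\zeta\,(1+|\xi_{\hat\jmath}|)\le\zeta\,(1+\Xi)\sqrt{\lambda_{\hat\jmath}}.$$

Therefore $V_{\hat\jmath}\le T\zeta^2(1+\Xi)^2$.

Group the indices by the integer part $n$ of $\lambda_j$. By (4), for $u\ge\sqrt{8Q}$,

$$\mathbb P[\Xi>u]\le\sum_{n\ge1}2e^{Q(n+1)}e^{-nu^2/2}\le\sum_{n\ge1}2e^{-nu^2/4}\le4e^{-u^2/4}.$$

So $\mathbb E(1+\Xi)^4\le CQ^2$. The Cauchy–Schwarz inequality now gives $\mathbb E_\theta V_{\hat\jmath}\le CQT$. □

### 8.5 Proof of Theorem 3

#### 8.5.1 Two Lemmas on Bodies

Let $h_E$ denote the support function of $E$.

**Lemma 4.** *If $E\subset F$ are bodies with $|E|\ge\gamma|F|$, then $(\gamma/k)F\subset E$.*

*Proof.* Fix a unit vector $u$. Let $S$ be the $(k-1)$-dimensional volume of $F\cap u^\perp$, with $S=1$ if $k=1$. By Brunn's theorem and symmetry, no parallel section of $F$ is larger, so $|E|\le2h_E(u)S$. The body $F$ contains a double cone over this section, so $|F|\ge2h_F(u)S/k$. Thus $h_E(u)\ge(\gamma/k)h_F(u)$. □

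**Lemma 5.** *For any body $F$ and any $\lambda\ge1$, at most $(9\lambda^2)^{k9^k}$ members of $\mathcal E$ are $\lambda$-close to $F$.*

*Proof.* By the usual volume argument, there is a set $G$ of at most $(1+8\lambda^2)^k$ points with $\lambda F\subset G+F/(4\lambda)$.

Let $E$ be $\lambda$-close to $F$. Cover $E$ by at most $9^k$ translates of $E/4$ centered in $E$. Move each center to a point of $G$ by a vector in $F/(4\lambda)\subset E/4$, and let $P$ be the convex hull of the moved points. Then $P\subset\frac54E$ and $E\subset P+E/2$. Comparing support functions, the second inclusion gives $E\subset2P$.

Two members of $\mathcal E$ that yield the same $P$ are therefore 3-close, hence equal. There are at most $(\#G)^{9^k}$ choices of $P$. □

By Lemma 4, a body $E\subset D$ with $|E|\ge\gamma|D|$ is $(k/\gamma)$-close to $D$. By Lemma 5, only finitely many $E\in\mathcal E$ have $s_E$ below a given bound. So $\mathcal E$ is countable, and Theorem 2 applies to it.

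#### 8.5.2 The Lower Bound on the Oracle Length

We use two facts about a compact convex set $K\subset\mathbb R^n$ with nonempty interior and centroid $0$:

- $-K\subset nK$ (Minkowski and Radon; see Bonnesen and Fenchel, 1934);
- $|K\cap(-K)|\ge2^{-n}|K|$ (Milman and Pajor, 2000).

The next argument adapts the centered sections of Caffarelli (1996) and the comparison of caps with Macbeath regions in Bárány and Larman (1988).

**Lemma 6.** *For every $f\in\Theta$, $\ \tau(f)\le\sqrt{(k+2)2^{k+1}}\ \omega_+(f)$.*

*Proof.* For $p\in\mathbb R^k$, let $u_p(x)=f(0)+\tau+p\cdot x-f(x)$. The function $p\mapsto\int_\Omega(u_p)_+^2$ is continuously differentiable. It tends to infinity with $\|p\|$, because $f$ is bounded near the interior point $0$. Let $u=u_p$ at a minimizer, and let $S=\{x\in\Omega:u(x)>0\}$. The gradient vanishes at the minimizer, so $\int_Sx\,u(x)\,dx=0$.

The function $u$ is concave and bounded above. So the closure $K$ of $\{(x,s):x\in S,\ |s|<u(x)\}$ is a compact convex set in $\mathbb R^{k+1}$ with nonempty interior and centroid $0$.

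By the first fact, $x\in S$ implies $-x/(k+1)\in S$. Concavity along the segment joining these two points gives $\tau=u(0)\ge u(x)/(k+2)$.

On $S\cap(-S)$ we have $0<[u(x)+u(-x)]/2=\tau-\psi(x)\le\tau$. In particular $S\cap(-S)\subset M_\tau$. By the second fact,

$$\int_Su\le2^{k+1}\int_{S\cap(-S)}\min\{u(x),u(-x)\}\,dx\le2^{k+1}\tau|M_\tau|.$$

Combining these bounds with (6) gives $\|u_+\|^2\le(k+2)2^{k+1}\varepsilon^2$. The function $f+u_+$ is the maximum of $f$ and an affine function, so it lies in $\Theta$. Its value at $0$ is $f(0)+\tau$. Now apply (1). □

Lemmas 1 and 6 give the first inequality in (8).

#### 8.5.3 The Expected Length of $\widehat I$

Fix $f$, and let $\psi_E$ be the average of $\psi$ over $E$. By symmetry, $\Delta_E=k(\psi_E-\psi_{\kappa E})$. Since $0\le\psi_{\kappa E}\le\kappa\psi_E$,

$$\psi_E/2\le\Delta_E\le k\,\psi_E.\tag{10}$$

By maximality, some $E_*\in\mathcal E$ is 3-close to $M_\tau/3$, so $M_\tau/9\subset E_*\subset M_\tau$. By (6), (7) and (10),

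$$V_{E_*}\le k\tau+8k3^k\tau\le9k3^k\tau\equiv T.$$

We now count the competitors of $E_*$. Suppose $E\in\mathcal E$ has $V_E\le\mu\tau$ with $\mu\ge1$, and put $\Lambda=8k\mu$. By (10), $\psi_E\le2\mu\tau$, so Markov's inequality gives $|E\cap M_{4\mu\tau}|\ge|E|/2$. Lemma 4 and (5) then give

$$E\subset2k\,M_{4\mu\tau}\subset\Lambda M_\tau.$$

Also $s_E\le\mu\tau$, so by (6),

$$|E|\ge\mu^{-2}|M_\tau|=\mu^{-2}\Lambda^{-k}\,|\Lambda M_\tau|.$$

A second use of Lemma 4, with $k\mu^2\le\Lambda^2$, gives $\Lambda^{-(k+1)}M_\tau\subset E$. Thus $E$ is $\Lambda^{k+1}$-close to $M_\tau$.

Take $\mu=9k3^k\lambda$. By Lemma 5, for an absolute constant $C$ and all $\lambda\ge1$,

$$\log\#\{E\in\mathcal E:V_E\le\lambda T\}\le k9^k\log(9\Lambda^{2k+2})\le e^{Ck}(1+\log\lambda)\le e^{Ck}\lambda.$$

Theorem 2 with $Q=e^{Ck}$ gives the last inequality in (8). The upper bound in (9) follows from (8).

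#### 8.5.4 The Exponential Lower Bound

Since $\rho\ge1$, we may assume that $k$ is large. Dilating $\Omega$ has the same effect as changing $\varepsilon$, and $\Theta$ is a cone. So we may assume that $\Omega$ contains the closed unit ball $B$, and we may choose $\varepsilon$ freely.

At first we consider only the data on $B$. In this subsection, norms and inner products of functions refer to the uniform probability measure on $B$. The noise level is then $\varepsilon_0=\varepsilon/\sqrt{|B|}$.

*The alternative.* For a unit vector $u$, let $\varphi_u(x)=(|u\cdot x|-1/2)_+$. Let $X$ be one coordinate of a uniformly distributed unit vector, and put $p=\mathbb P[|X|>1/2]$ and $N=\lfloor1/(2p)\rfloor$. Draw independent uniform unit vectors $u_1,\dots,u_N$, and set

$$f=\sum_{i\le N}\varphi_{u_i},\qquad g=\mathbb Ef.$$

The zero set of $f$ is a random polyhedron of the kind used by Nazarov (2003).

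Each $\varphi_u$ is nonzero on a fraction at most $p$ of $B$. So $f$ vanishes on a body $E\subset B$ with $|E|\ge|B|/2$. The bracket (7) for this $E$ shows that

$$\omega(f)\le16k\,\varepsilon_0.\tag{11}$$

*The nulls.* The function $g$ is convex and radial, with $g(0)=0$. For small $\gamma>0$, its value $\delta$ at radius $1-\gamma$ satisfies

$$\delta\ge N\gamma\,\mathbb P\big[|X|>(1/2+\gamma)/(1-\gamma)\big].$$

The density of $X$ is proportional to $(1-x^2)^{(k-3)/2}$. Hence $k^{-1}\log\mathbb P[|X|>s]\to\frac12\log(1-s^2)$ for $0<s<1$. This limit is continuous in $s$, so we can fix an absolute constant $\gamma>0$ such that $\delta(1-\gamma)^{k/2}\ge p^{1/10}$ for all large $k$. Choose

$$\varepsilon_0=10\,\delta\,(1-\gamma)^{k/2}.$$

For $t\in[0,\delta]$, the function $g_t=\max\{g,t\}$ is convex, and $g_t(0)=t$. It differs from $g$ only on $(1-\gamma)B$, and there by at most $\delta$. By (2), $\mathrm{TV}(\mathbb P_{g_t},\mathbb P_g)\le0.04$.

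*The mixture is close to $\mathbb P_g$.* For $x\in B$, the variable $f(x)$ is at most a binomial variable with mean at most one, so $\mathbb Ef(x)^4\le15$. Hence the event $\mathcal G=\{\|f\|_4\le7\}$ has probability at least $0.99$. Let $\pi$ be the law of $f$ given $\mathcal G$.

Let $f'$ be an independent copy of $f$, and let $\mathcal G'$ be the corresponding event. Then

$$1+\chi^2(\mathbb P_\pi,\mathbb P_g)\le0.99^{-2}\ \mathbb E\Big[\mathbf 1_{\mathcal G'}\exp\big(\langle f-g,f'-g\rangle/\varepsilon_0^2\big)\Big].$$

Because $g$ is radial, $\langle f,g\rangle$ is not random, so $\langle f-g,g\rangle=0$. Given $f'$, the inner product in the exponent is therefore the centered sum of the $N$ independent variables $\langle\varphi_{u_i},f'\rangle$. On $\mathcal G'$, Hölder's inequality places each of them in $[0,7p^{3/4}]$. By Hoeffding's lemma, the expectation is at most

$$\exp\big(49Np^{3/2}/(8\varepsilon_0^4)\big)\le\exp(4p^{1/10})\to1.$$

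For large $k$, then, $\mathrm{TV}(\mathbb P_\pi,\mathbb P_g)\le\frac12\sqrt{\chi^2}\le0.1$. Thus $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{g_t})\le0.14$.

*The data outside $B$.* Every function $h$ used above is convex on $\mathbb R^k$ and satisfies $0\le h(x)\le N\|x\|+\delta$. Replace each by $\max\{h(x),K(\|x\|-1)\}$. This changes nothing on $B$, so (11) still holds. On $\Omega\setminus B$, the $L^2$ distance from the new function to $K(\|x\|-1)$ tends to zero as $K\to\infty$, uniformly in $h$. By (2), for large $K$ the total variation distances for the full data are at most $1/4$.

Lemma 2 and (11) now give

$$\rho\ge c_\alpha\frac{\delta}{k\,\varepsilon_0}\ge c_\alpha\frac{(1-\gamma)^{-k/2}}k.$$

This proves the lower bound in (9) and completes the proof of Theorem 3. □

### 8.6 Proof of Theorem 4

#### 8.6.1 The Lower Bounds

Let $J$ be a large integer, and put $v=2^{-J}$, $\sigma=\varepsilon/\sqrt v$ and $r=\lceil3k\log_2J\rceil$. Consider the vectors $j$ of $k$ nonnegative integers that sum to $J$ and whose first $k-1$ entries are multiples of $r$. Their number $m$ satisfies

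$$\big(J/(kr)\big)^{k-1}\le m\le(J+1)^{k-1}.$$

Each box $R_j=\prod_i[0,2^{-j_i}]$ has volume $v$. Two distinct boxes intersect in volume $v\,2^{-\|j-j'\|_1/2}\le v2^{-r}$. So there are sets $R_j'\subset R_j$, each meeting no other box, of common volume $v'=v(1-m2^{-r})\ge v/2$.

Take $\delta,\beta,G_0,G_1$ from Lemma 3. For $b\in[0,\beta]^m$ and $0\le t\le\sigma\min_jb_j$, define $f_{b,t}(0)=t$ and, for $x\ne0$,

$$f_{b,t}(x)=\begin{cases}\sigma\min\{b_j:x\in R_j\},&x\in\bigcup_jR_j,\\ \sigma\beta,&x\in[0,1]^k\setminus\bigcup_jR_j,\\0,&x\notin[0,1]^k.\end{cases}$$

This function is monotone, because the collection of boxes containing $x$ shrinks as $x$ increases within $[0,1]^k$. Let $\pi$ be the law of $f_{b,0}$ with $b\sim G_1$. For $t\in[0,\sigma\delta]$, let $\pi_t$ be the law of $f_{b,t}$ with $b\sim G_0$.

To compare the two mixtures, set $f_{b,t}$ to zero on $\bigcup_jR_j\setminus\bigcup_jR_j'$. The squared $L^2$ norm of this change is at most

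$$\sigma^2\beta^2m^2v2^{-r}=\varepsilon^2\beta^2m^2\,2^{-r},$$

and $\beta^2m^22^{-r}\to0$ as $J\to\infty$. After the change, the normalized integrals of the data over the sets $R_j'$ are sufficient, and they are distributed as $\sqrt{v'/v}\;b+Z$. That vector can be simulated from $b+Z$. By Lemma 3 and (2), $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi_t})\le1/4$ for large $J$.

Every monotone $g$ satisfies $g\ge g(0)$ on $[0,1]^k$ and $g\le g(0)$ on $[-1,0]^k$. Under $\pi$, the function $f$ vanishes on a subset of volume at least $mv/4$ of each of these two cubes. Hence $\omega_\pm(f)\le2\varepsilon/\sqrt{mv}=2\sigma/\sqrt m$. By Lemma 2,

$$\rho\ge c_\alpha\,\delta\sqrt m\ge c_{\alpha,k}\,\frac{J^{(k-1)/2}}{(\log J)^{(k+2)/2}}.$$

For (a), let $J\to\infty$ with $\varepsilon$ fixed. For (b), take $J=\lfloor\log_2(1/\varepsilon)\rfloor$. Then $\sigma\le\sqrt\varepsilon$, so $\sigma\beta\le1$ for small $\varepsilon$, and all the functions used have values in $[0,1]$.

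#### 8.6.2 The Upper Bound

For a vector $j$ of nonnegative integers, define the cell $Q_j=\prod_i(2^{-j_i-1},2^{-j_i}]$. Put $n=\lceil\log_2(k2^{k+3}/\varepsilon^2)\rceil$. Let $\mathcal B$ be the family of sets $\bigcup_{j\in S}Q_j$, where $S$ is a nonempty upward closed subset of $\{0,\dots,n-1\}^k$.

Fixing the last $k-2$ coordinates divides such an $S$ into $n^{k-2}$ slices, each determined by a lattice path of $2n$ steps. So $N\equiv\#\mathcal B\le4^{n^{k-1}}$. Define

$$\lambda=\sqrt{2\log(2N/\alpha)},\qquad U=\min\Big\{1,\ \min_{B\in\mathcal B}\Big(\frac{Y(\mathbf 1_B)}{|B|}+\frac{\lambda\varepsilon}{\sqrt{|B|}}\Big)\Big\}.$$

Since $f\ge f(0)$ on every $B\in\mathcal B$, a union bound gives $\mathbb P_f[U<f(0)]\le\alpha/2$. We claim that

$$\mathbb E_f\,(U-f(0))_+\le C_k\,\lambda\,\omega_+(f).\tag{12}$$

Let $t=\omega_+(f)$. If $f(0)+2t\ge1$, then $U-f(0)\le2t$, and (12) holds.

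Otherwise $t<1$. Also $t>0$, since $f(0)<1$ and $\min\{f+s,1\}\in\Theta$ for every $s>0$. Replacing $f$ by $\max\{f,f(0)+2t\}$ on $[0,1]^k$ gives a member of $\Theta$ whose value at $0$ exceeds $f(0)+\omega_+(f)$. Its distance from $f$ therefore exceeds $\varepsilon$. So the set

$$F=\{x\in[0,1]^k:f(x)<f(0)+2t\}$$

has $|F|\ge\varepsilon^2/(4t^2)\ge\varepsilon^2/4$.

The set $F$ is downward closed in $[0,1]^k$. Thus if $Q_j$ meets $F$, then $Q_{j+(1,\dots,1)}\subset F$. It follows that the cells contained in $F$ have total volume at least $2^{-k}|F|$. The cells with some $j_i\ge n$ have total volume at most $k2^{-n}\le2^{-k-1}|F|$.

The remaining cells contained in $F$ have an upward closed index set. Their union is a set $B\in\mathcal B$ with $B\subset F$ and $|B|\ge2^{-k-1}|F|$. Using this $B$ in the definition of $U$,

$$\mathbb E_f\,(U-f(0))_+\le2t+(\lambda+1)\,\varepsilon/\sqrt{|B|}\le C_k\,\lambda\,t.$$

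This proves (12).

Applying the same construction to $x\mapsto-f(-x)$ gives a lower confidence limit. The resulting interval is in $\mathcal D_\alpha$ and has expected length at most $C_k\lambda\,\omega(f)$. Since $\lambda\le C_{\alpha,k}(\log1/\varepsilon)^{(k-1)/2}$, Lemma 1 completes the proof of Theorem 4. □
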